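# A dichotomy for efficient learning with lattice-structured hypothesis spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a family of constraints over a finite alphabet, with no bound on their arity and no assumption of regularity or computability. Conjunctions of $k$-clauses over these constraints form lattice classes in the sense of Heinz, Kasprzik and Kötzing. We determine which families make these classes efficiently learnable.

For $k\ge2$, we show that the VC-dimension is polynomial iff there is a single prime $p$ such that the constraints are polynomials of bounded degree over $\mathbb F_p$. In that case a lattice of subspaces learns the classes from positive data in polynomial time. In every other case the VC-dimension is at least $n^{\Omega(\log n/\log\log n)}$.

The proof rests on a structure theorem: every family of Boolean functions of unbounded degree over $\mathbb F_p$ contains, by substitution, either arbitrarily long disjunctions (up to negation) or counters modulo another prime.

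Finally, we characterize the string representations, and the varieties of languages, for which grammars of forbidden patterns have VC-dimension polynomial in the size of the alphabet.

*Keywords:* Learning from positive data; Lattice theory; VC-dimension; Polynomials over finite fields

## 1. Introduction

Many learners must infer the constraints governing their data from examples which obey those constraints. A child acquiring the sound patterns of a language is in this position, and so is a program acquiring a constraint model from its solutions.

In Gold's paradigm [14], a learner reads an enumeration of a language and must converge to a grammar for it. Heinz, Kasprzik and Kötzing [18] showed that many successful learners have a common form. They map each datum into a lattice and conjecture the supremum of the elements obtained so far. The classes learned in this way are called *lattice classes*.

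Convergence alone does not make such learning feasible. Three questions left open in [18] are which lattice classes are efficiently PAC-learnable, whether efficient learning implies efficient lattice operations, and how lattice classes relate to varieties of languages.

We answer these questions for the lattice classes whose grammars are sets of clauses over an arbitrary family $\Gamma$ of constraints. Our contributions are as follows.

(i) Conjunctions of 2-clauses over $\Gamma$ have polynomial VC-dimension iff $\Gamma$ has bounded degree over some field $\mathbb F_p$. There is no growth rate between polynomial and $n^{\Omega(\log n/\log\log n)}$ (Theorem 5.1).

(ii) Suppose polynomially many examples suffice for *some* learner of these classes, even one with negative data and unlimited time. Then polynomial time and positive data suffice for a lattice learner, working in a possibly larger lattice of subspaces (Theorem 5.1).

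(iii) Disjunction and counting modulo other primes are the only obstructions to bounded degree over $\mathbb F_p$ (Theorem 4.1).

(iv) The same dichotomy holds for grammars of forbidden patterns in strings (Theorem 6.2). A variety of languages gives feasible grammars iff its syntactic semigroups are finite local $p$-groups for one prime $p$. Regularity follows from feasibility and need not be assumed (Theorem 6.4).

It is classical that the sample complexity of learning an intersection-closed class from positive data is governed by its VC-dimension [24,20]; see [17] for a recent account. For classes defined by constraints, the VC-dimension and the height of the lattice are known as *non-redundancy* and *chain length* [6]. Polynomials of low degree give upper bounds [9,23], and they also underlie the planar languages of [10]. For a single relation, the exponent of the VC-dimension can be any rational number $\ge1$, and abelian methods do not always give the best bound [8]. Our result shows that, once negation and binary disjunction are available, polynomials always decide whether a finite exponent exists.

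Earlier dichotomies assume closure under existential quantification [5,22] or under composition of Boolean functions [27]. We assume neither, so $\Gamma$ comes with no algebra to analyze. The main task is to construct one.

Theorem 4.1 is a converse, for $p$-groups, to the theorem that programs over nilpotent groups cannot compute long conjunctions [25,3]. A related converse, which derives commutative monoids from bounded communication complexity, is due to Szegedy [26]. Our proof adapts ideas from topological dynamics: enveloping groups [13], groups of cubes [21], and the connection between uniform recurrence along finite sums and nilpotency [4]. The lower bound for two primes uses the construction of Barrington, Beigel and Rudich [2] and Grolmusz [16].

Section 2 gives definitions, and Section 3 presents one easy and two hard kinds of constraint families. Section 4 proves the structure theorem, from which Section 5 concludes that there is no further kind. Section 6 treats strings and varieties. We assume familiarity with elementary group theory and with limits along ultrafilters.

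## 2. Definitions and basic properties

Throughout, $D$ is a finite set with at least two elements, one of which is called $0$. The letters $p$ and $q$ denote primes. For $b\in\{0,1\}^m$, we write $|b|$ for the number of ones in $b$. The all-zero and all-one vectors are $\mathbf 0$ and $\mathbf 1$. The truth value of a statement $P$ is $[P]\in\{0,1\}$.

A class $\mathcal L$ *shatters* a set $S$ iff every subset of $S$ has the form $S\cap L$ with $L\in\mathcal L$. The supremum of the sizes of shattered sets is $\mathrm{VC}(\mathcal L)$. The *height* of a partially ordered set is the largest number of elements in a chain.

### 2.1. Lattice spaces

**Definition 2.1** ([18]). A *lattice space* $(V,f)$ consists of an upper semi-lattice $V$ and a map $f$ from instances to $V$. We require that $f$ and $\sqcup$ are computable, and that each $v\in V$ is the supremum of finitely many values of $f$.

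The language of $v$ is $L(v)=\{x\mid f(x)\sqsubseteq v\}$, and these languages form a *lattice class*. On data $x_1,\dots,x_t$, the *lattice learner* conjectures $f(x_1)\sqcup\dots\sqcup f(x_t)$.

The map $v\mapsto L(v)$ is an order isomorphism [18, Theorem 4.1].

We call a sequence $(V_n,f_n)$ of lattice spaces *efficient* iff

- the height of $V_n$ is polynomially bounded in $n$;
- the elements of $V_n$ have unique codes of length polynomial in $n$; and
- one algorithm computes $f_n$ and $\sqcup$ in time polynomial in $n$ and the length of its input.

**Proposition 2.2.** *The VC-dimension of a lattice class is at most its height. For an efficient sequence of lattice spaces, the lattice learner makes polynomially many mind changes and PAC-learns in polynomial time, using only the positive examples.*

**Proof.** If $\{x_1,\dots,x_N\}$ is shattered, then the suprema $f(x_1)\sqcup\dots\sqcup f(x_i)$ increase strictly with $i$. The conjectures of the learner form a chain. Each conjecture contains the positive examples seen and is contained in the target, so it is consistent with all labeled examples. The PAC bound now follows from [7]. □

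The height also bounds the number of equivalence queries needed [18, Theorem 6.4].

### 2.2. Clausal classes

**Definition 2.3.** A *constraint family* is any set $\Gamma$ of functions $R:D^m\to\{0,1\}$, where $m\ge1$ may depend on $R$.

- An *atom* on $D^n$ is a function $x\mapsto R(x_{i_1},\dots,x_{i_m})$ with $R\in\Gamma$. Indices may repeat.
- A *literal* is an atom or its negation.
- A *$k$-clause* is a disjunction of at most $k$ literals.

The *clausal class* $\mathcal L_k(\Gamma,n)$ consists of all subsets of $D^n$ defined by conjunctions of $k$-clauses.

This class is closed under intersection and contains $D^n$. Hence it is a lattice class, where $f(x)$ is the least member containing $x$. If $\Gamma$ contains only the identity on $\{0,1\}$, we obtain the monomials for $k=1$, and Valiant's $k$-CNF formulas [28] in general.

### 2.3. Cubes and degree

**Definition 2.4.** An *$m$-cube* in $D^I$ is a map $c:\{0,1\}^m\to D^I$ such that each coordinate of $c(b)$ depends on at most one bit of $b$. A *minor* of a function $g$ on $D^I$ is a function $g\circ c$, where $c$ is a cube. A minor of $\Gamma$ is a minor of one of its members.

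For $D=\{0,1\}$, minors arise by substituting constants, variables and negated variables. Minors of minors are minors.

Let $A$ be an abelian group. A function $g:D^n\to A$ has *degree at most $d$* iff it is a sum of functions each depending on at most $d$ coordinates. For $h:\{0,1\}^m\to A$, let
$$\Delta h=\sum_b(-1)^{m-|b|}h(b).$$

We say that $\Gamma$ has *bounded degree over $\mathbb F_p$* iff its members, viewed as $\mathbb F_p$-valued functions, have a common degree bound. For $D=\{0,1\}$, this is the usual degree of multilinear polynomials. The degree of a product is at most the sum of the degrees.

The following two lemmas are standard.

**Lemma 2.5.** *A function $g:D^n\to A$ has degree at most $d$ iff $\Delta h=0$ for every $(d+1)$-ary minor $h$ of $g$. In this case, $g$ is determined by its values at the points with at most $d$ nonzero coordinates.*

**Proof.** On a $(d+1)$-cube, a function of $d$ coordinates is independent of some bit, so its alternating sum vanishes.

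Conversely, suppose the alternating sums vanish on $(d+1)$-cubes. Then they vanish on all larger cubes, by splitting these into faces. Let $x|_S$ be $x$ with the coordinates outside $S$ set to $0$. Möbius inversion gives $g=\sum_Sg_S$, where
$$g_S(x)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g(x|_{S'}).$$
The function $g_S$ depends only on the coordinates in $S$, and its values are alternating sums on $|S|$-cubes. So $g_S=0$ for $|S|>d$, and both claims follow. □

**Lemma 2.6.** *Let $Z$ be a finite abelian $p$-group, and let $\zeta:\{0,1\}^N\to Z$ have degree at most $j$. Then, for every $\psi:Z\to\mathbb F_p$, the function $\psi\circ\zeta$ has degree at most $j|Z|$.*

**Proof.** First let $Z=\mathbb Z/p^a$. Represent $\zeta$ by an integer-valued sum $t$ of monomials of degree at most $j$, with repetitions allowed. Then $\binom ti$ is the $i$-th elementary symmetric function of these monomials, so it has degree at most $ij$. By Lucas' theorem, the functions $\binom ti\bmod p$ with $i<p^a$ depend only on $t\bmod p^a$. By triangularity, they span all functions $Z\to\mathbb F_p$. This gives the bound $j(p^a-1)$.

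For $Z=\bigoplus_l\mathbb Z/p^{a_l}$, write $\psi$ as a sum of products of functions of the components. This gives the bound $j\sum_l(p^{a_l}-1)\le j|Z|$. □

## 3. Simple examples of clausal classes

We begin with the families for which subspaces can serve as grammars.

**Proposition 3.1.** *Suppose $\Gamma$ has bounded degree over $\mathbb F_p$. Then, for each $k$, the classes $\mathcal L_k(\Gamma,n)$ are contained in the lattice classes of an efficient sequence of lattice spaces.*

**Proof.** Let $d$ be the degree bound. Let $\Phi(x)\in\mathbb F_p^M$ record, for each assignment to at most $kd$ coordinates, whether $x$ agrees with it. Here $M\le(|D|n+1)^{kd}$. Let $f_n(x)$ be the span of $\Phi(x)$, and let $V_n$ consist of all sums of such subspaces. The height is at most $M+1$. We code subspaces by reduced echelon bases and compute suprema by Gaussian elimination.

The negation of a $k$-clause is a product of at most $k$ literals. It has degree at most $kd$, and is therefore a linear function of $\Phi(x)$. Thus each $L\in\mathcal L_k(\Gamma,n)$ is the preimage under $\Phi$ of a subspace. It is then also the preimage of the span of $\Phi(L)$, which belongs to $V_n$. □

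Next we describe two obstructions.

**Definition 3.2.** We say that $\Gamma$

- *expresses OR* iff, for every $m\ge1$, the $m$-ary disjunction or its negation is a minor of $\Gamma$;
- *counts modulo $q$* iff there is a nonconstant $a:\mathbb Z/q\to\{0,1\}$ such that, for every $m\ge1$, the function $b\mapsto a(|b|)$ on $\{0,1\}^m$ is a minor of $\Gamma$.

An *independent system* of size $N$ consists of clauses $C_1,\dots,C_N$ and points $x_1,\dots,x_N$ such that $x_j$ falsifies $C_i$ iff $i=j$. Conjunctions of these clauses shatter these points.

**Proposition 3.3.** *We have the following for all sufficiently large $n$.*

(i) *If $\Gamma$ expresses OR, there is an independent system of 1-clauses on $D^n$ of size $2^{\Omega(n)}$.*

(ii) *If $\Gamma$ counts modulo two different primes, there is an independent system of 2-clauses on $D^n$ of size $n^{\Omega(\log n/\log\log n)}$.*

**Proof.** For $y\in\{0,1\}^\nu$, let $\kappa(y)$ list the values $\alpha(y_i)$ for all $i\le\nu$ and all $\alpha:\{0,1\}\to D$. If $|D|^2\nu\le n$, we pad $\kappa(y)$ to a point of $D^n$. Take any minor of $\Gamma$, and substitute constants, bits of $y$ and negated bits of $y$ for its arguments. The result can be written as an atom evaluated at $\kappa(y)$.

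(i) Take $\nu=\lfloor n/|D|^2\rfloor$. For each $v\in\{0,1\}^\nu$, we obtain a literal which is false at $\kappa(y)$ iff $y=v$.

(ii) We follow [2,16]. Let the primes be $p$ and $q$. Given $\ell$, let $P$ and $Q$ be the least powers of $p$ and $q$ exceeding $\sqrt\ell$. As $PQ>\ell$, two words $v,w\in\{1,\dots,\ell\}^\ell$ are equal iff their Hamming distance is divisible by both $P$ and $Q$.

For fixed $v$, this distance has degree one in the $\ell^2$ bits $[w_i=s]$. By Lemma 2.6, the value
$$t_{p,v}(w)=[P\text{ does not divide the distance of }v\text{ and }w]$$
is congruent modulo $p$ to a sum of monomials of degree at most $P$ in these bits. Let $y(w)$ list the values of all monomials of degree at most $\max(P,Q)$. It has length $\nu=2^{O(\sqrt\ell\log\ell)}$.

Let $a$ witness that $\Gamma$ counts modulo $p$. As $a$ is nonconstant, there is $s$ with $a(s)=0$ and $a(s+1)=1$. Feed the counter with $s$ ones and with the monomials of the sum above. This gives an atom whose value at $\kappa(y(w))$ is $t_{p,v}(w)$. Do the same for $q$. The disjunction of the two atoms is false at $\kappa(y(w))$ iff $w=v$.

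The system has size $\ell^\ell$. We can take $\ell=\lfloor c(\log n/\log\log n)^2\rfloor$ for a small constant $c>0$, which gives the bound. □

## 4. Properties of recurrent functions

This section is devoted to the following theorem.

**Theorem 4.1.** *Let $\Gamma$ be any constraint family and $p$ a prime. Then $\Gamma$ has bounded degree over $\mathbb F_p$ iff it neither expresses OR nor counts modulo a prime other than $p$.*

We will pass from $\Gamma$ to a single function of infinitely many variables, and attach a group to this function. If $\Gamma$ does not express OR, the group has a filtration whose last nontrivial term is finite and central. If $\Gamma$ does not count modulo other primes, the group is a $p$-group. An induction on the length of the filtration then bounds the degree.

Fix $p$. Let $X=X_D$ be the set of sequences in $D^{\mathbb N}$ with finite *support*, that is, with finitely many nonzero coordinates. If $x,y\in X$ have disjoint supports, then $x+y$ is the sequence with the nonzero entries of both.

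We only consider cubes whose vertices lie in $X$. Following Lemma 2.5, we say that $g:X\to\mathbb F_p$ has degree at most $d$ iff $\Delta h=0$ for all its $(d+1)$-ary minors $h$.

### 4.1. Recurrence

**Definition 4.2.** A function $g$ on $X$ or on $\{0,1\}^m$ is *$r$-recurrent* iff, for every $r$-ary minor $h$ of $g$, there is $b\neq\mathbf 0$ with $h(b)=h(\mathbf 0)$. It is *recurrent* iff it is $r$-recurrent for some $r\ge1$.

By negating bits, the vertex $\mathbf 0$ may be replaced by any other vertex. Minors of $r$-recurrent functions are $r$-recurrent. A $\{0,1\}$-valued function is $r$-recurrent iff neither the $r$-ary disjunction nor its negation is a minor of it.

We use the *finite unions theorem* [15]. It states that for all $r,t$ there is a number $r_t$ with the following property. For every $t$-coloring of the nonempty subsets of $\{1,\dots,r_t\}$, there are $r$ pairwise disjoint nonempty sets all of whose nonempty unions have the same color.

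**Lemma 4.3.** *We have the following.*

(i) *If $g_1,\dots,g_t$ are $r$-recurrent functions on the same domain, then $x\mapsto(g_1(x),\dots,g_t(x))$ is $r_t$-recurrent. Hence so is every function of this tuple.*

(ii) *Two different $r$-recurrent functions on the same domain differ at a point whose support has size less than $r_2$.*

**Proof.** (i) Suppose an $r_t$-cube $c$ is a counterexample. Color each $b\ne\mathbf 0$ by an index $i$ with $g_i(c(b))\ne g_i(c(\mathbf 0))$. The finite unions theorem yields an $r$-cube contradicting the $r$-recurrence of some $g_i$.

(ii) Let $x$ be a point of disagreement with smallest support, and suppose this support has at least $r_2$ elements. Consider the cube with $c(\mathbf 0)=x$ whose $r_2$ bits each set a different one of these coordinates to $0$. By (i), both functions repeat their values at another vertex. This contradicts the choice of $x$. □

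A sequence $(y_i)$ in $X$ *escapes* iff each fixed coordinate of $y_i$ is $0$ for all large $i$. Every sequence of points with supports of bounded size has a subsequence of the form $(x+y_i)$, where $(y_i)$ escapes. To see this, take a pointwise convergent subsequence and let $x$ be its limit.

### 4.2. Remote translations

An ultrafilter $u$ on $X$ is *remote* iff, for each $n$, it contains the set of points vanishing on the first $n$ coordinates. For $g:X\to\mathbb F_p$, define
$$(T_ug)(x)=\lim_{y\to u}g(x+y).$$
The sum is defined for $u$-almost all $y$, and the limit is the value taken for $u$-almost all $y$.

The operator $T_u$ is linear. For any cube $c$ and $u$-almost all $y$, we have $(T_ug)(c(b))=g(c(b)+y)$ for all $b$. So every minor of $T_ug$ is a minor of $g$. In particular, $T_u$ preserves $r$-recurrence and degree bounds.

Define $u*v$ by letting $A\in u*v$ iff, for $u$-almost all $y$, for $v$-almost all $y'$, we have $y+y'\in A$. This is again a remote ultrafilter, and $T_uT_v=T_{u*v}$. The principal ultrafilter at the zero sequence is remote and gives the identity.

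Let $C_m$ be the set of $m$-cubes in $X$. We identify $C_m$ with $X_{D_m}$, where $D_m$ is the finite set of maps $\{0,1\}^m\to D$ depending on at most one bit, with the constant map $0$ as its zero. For a remote ultrafilter $U$ on $C_m$, let $U_b$ be its image under $c\mapsto c(b)$. This is a remote ultrafilter on $X$.

**Definition 4.4.** For a recurrent function $F:X\to\mathbb F_p$, let
$$\begin{aligned}
Y&=\{T_uF\mid u\text{ remote}\},\\
E&=\{T_u|_Y\mid u\text{ remote}\},\\
H_m&=\{\,b\mapsto T_{U_b}|_Y\;\mid U\text{ a remote ultrafilter on }C_m\}.
\end{aligned}$$
We write $Y(F)$, $E(F)$ and $H_m(F)$ when $F$ is not clear from context.

Thus $E$ is a monoid of maps from $Y$ to $Y$, and $Y=EF$. Elements of $H_m$ are maps from $\{0,1\}^m$ to $E$, and $H_0=E$. For the rest of this subsection, fix an $r$-recurrent $F$.

**Lemma 4.5.** *We have the following.*

(i) *$H_m$ is a monoid under vertexwise multiplication.*

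(ii) *If $h\in H_m$ and $\gamma$ is an $m'$-cube in $\{0,1\}^m$, then $h\circ\gamma\in H_{m'}$.*

(iii) *For each $e\in E$, the map $0\mapsto1$, $1\mapsto e$ belongs to $H_1$.*

(iv) *For $h\in H_m$, $g\in Y$ and $x\in X$, the function $b\mapsto(h(b)g)(x)$ is a minor of $F$.*

**Proof.** For (i), note that $(U*U')_b=U_b*U'_b$. For (ii) and (iii), take images of ultrafilters under $c\mapsto c\circ\gamma$ and $y\mapsto(0,y)$, respectively. For (iv), let $U$ realize $h$. For $U$-almost all $c$, the function in question equals $b\mapsto g(x+c(b))$. It is thus a minor of $g$, and hence of $F$. □

**Lemma 4.6.** *The monoids $E$ and $H_m$ are groups of finite exponent. If $E$ has an element of prime order $q$, then there is a nonconstant $a:\mathbb Z/q\to\mathbb F_p$ such that $b\mapsto a(|b|)$ is a minor of $F$ in every arity.*

**Proof.** Fix $e\in E$, $g\in Y$ and $x\in X$, and let $a_n=(e^ng)(x)$. By Lemma 4.5(i)–(iii), the map $b\mapsto e^{s+|b|}$ belongs to $H_m$ for all $s,m\ge0$. So $b\mapsto a_{s+|b|}$ is a minor of $F$. By negating bits, so is $b\mapsto a_{s+m-|b|}$.

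Among the windows $(a_s,\dots,a_{s+r_2-1})$ with $0\le s\le p^{r_2}$, two coincide, say those at $s$ and $s+t$ with $t\ge1$. Apply Lemma 4.3(ii) to the minors $a_{s+|b|}$ and $a_{s+t+|b|}$, in any arity. This gives $a_n=a_{n+t}$ for all $n\ge s$. Then apply it to $a_{m-|b|}$ and $a_{t+m-|b|}$, in arity $m=s+r_2-1$. This gives the same equality for all $n\le s$.

Thus $(a_n)$ is periodic from the start, with period at most $p^{r_2}$. Since $g$ and $x$ were arbitrary, $e^M=1$ for $M=(p^{r_2})!$. This proves the first claim.

If $e$ has order $q$, choose $g$ and $x$ with $(eg)(x)\ne g(x)$. Then $(a_n)$ is nonconstant and has period $q$. □

We need a noncommutative version of $\Delta$. For an element $e$ of any group and $m\ge1$, let $\langle e\rangle_m$ be the map on $\{0,1\}^m$ with value $e$ at $\mathbf 1$ and value $1$ elsewhere. Let $\rho_i$ set bit $i$ to $0$. For a map $h$ from $\{0,1\}^m$ to a group, put
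$$h^{(0)}=h,\qquad h^{(i)}=h^{(i-1)}\cdot(h^{(i-1)}\circ\rho_i)^{-1},\qquad\delta(h)=h^{(m)}(\mathbf 1).$$

By induction, $h^{(i)}(b)=1$ whenever one of $b_1,\dots,b_i$ is $0$. Hence $h^{(m)}=\langle\delta(h)\rangle_m$. Further, $\delta$ commutes with group homomorphisms, it satisfies $\delta(\langle e\rangle_m)=e$, and it agrees with $\Delta$ in abelian groups. By Lemmas 4.5 and 4.6, the following two descriptions therefore define the same subgroup of $E$:
$$E_m=\{e\mid\langle e\rangle_m\in H_m\}=\{\delta(h)\mid h\in H_m\}.\tag{1}$$

Lemma 4.5(iii) gives $E_1=E$. Lemma 4.5(iv) and $r$-recurrence give $E_r=\{1\}$.

**Definition 4.7.** The *level* of $F$ is the least $j\ge0$ with $E_{j+1}=\{1\}$.

**Example 4.8.** Let $F(x)=\sum_{i<l}a_{il}x_ix_l$ on $X_{\{0,1\}}$. Each remote translation adds an affine function to $F$, and $E$ may be infinite. However, the elements of $E_2$ only add constants, so $E_2$ is finite.

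The next lemma shows that this finiteness of the last term is a general fact.

**Lemma 4.9.** *Let $F$ have level $j$.*

(i) *If $j=0$, then $F$ depends on finitely many coordinates.*

(ii) *If $j\ge1$, then $Z=E_j$ is a finite central subgroup of $E$.*

**Proof.** (i) Suppose otherwise. Then, for infinitely many $i$, there are points $x_i,x'_i$ which differ only in coordinate $i$ and satisfy $F(x_i)\ne F(x'_i)$. Apply Lemma 4.3(ii) to the two minors in which each bit keeps or erases one of their other nonzero coordinates. It shows that we may take both supports to have size at most $r_2$.

Along a subsequence, $x_i=x+y_i$ and $x'_i=x+y'_i$, where $(y_i)$ and $(y'_i)$ escape. A nonprincipal ultrafilter on the indices has remote images $u,u'$ under these two sequences, and $(T_uF)(x)\ne(T_{u'}F)(x)$. This contradicts $E=\{1\}$.

(ii) Regarding centrality: Let $z\in Z$ and $e\in E$. The maps $b\mapsto z^{b_1\cdots b_j}$ and $b\mapsto e^{b_{j+1}}$ belong to $H_{j+1}$. Their commutator is $\langle zez^{-1}e^{-1}\rangle_{j+1}$, which must be trivial. So $Z$ is central. Since $Y=EF$, each $z\in Z$ is determined by $zF$.

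Regarding finiteness: Suppose $Z$ is infinite. As $X$ is countable, there are $z_1,z_2,\dots\in Z$ such that the functions $z_iF$ are distinct and converge pointwise. Put $z'_i=z_{i+1}$. By Lemma 4.3(ii), $z_iF$ and $z'_iF$ differ at a point with support of size less than $r_2$. Passing to a subsequence of the pairs $(z_i,z'_i)$, we obtain $x$ and an escaping sequence $(y_i)$ with
$$(z_iF)(x+y_i)\ne(z'_iF)(x+y_i)\quad\text{for all }i.\tag{2}$$

Let $U^i$ be a remote ultrafilter on $C_j$ realizing $\langle z_i\rangle_j$, and fix a nonprincipal ultrafilter $\mathfrak a$ on the indices. Define an ultrafilter $U$ on $C_{j+1}$ as follows. A set belongs to $U$ iff, for $\mathfrak a$-almost all $i$, for $U^i$-almost all $c$, it contains the cube
$$(b,\beta)\mapsto c(b)+\beta y_i\qquad(b\in\{0,1\}^j,\ \beta\in\{0,1\}).$$
Then $U$ is remote, and the corresponding $h\in H_{j+1}$ satisfies
$$(h(b,\beta)g)(w)=\lim_{i\to\mathfrak a}\big(\langle z_i\rangle_j(b)\,g\big)(w+\beta y_i)$$
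for all $g\in Y$ and $w\in X$. Define $h'$ in the same way from the $z'_i$.

For $b\ne\mathbf 1$, the formula gives $h(b,\beta)=h'(b,\beta)$ and $h(b,0)=1$. Restricting to the face $\beta=0$ shows that $h(\mathbf 1,0)$ and $h'(\mathbf 1,0)$ lie in $Z$. Both send $F$ to the pointwise limit of the $z_iF$, so they are equal.

Thus $h^{-1}h'\in H_{j+1}$ is trivial except possibly at its last vertex. Since $E_{j+1}=\{1\}$, it is trivial there too. Hence $(h(\mathbf 1,1)F)(x)=(h'(\mathbf 1,1)F)(x)$, contradicting (2). □

### 4.3. From $p$-groups to polynomials

By a $p$-group we mean a possibly infinite group in which the order of every element is a power of $p$.

**Proposition 4.10.** *If $F:X_D\to\mathbb F_p$ is recurrent and $E(F)$ is a $p$-group, then $F$ has finite degree.*

**Proof.** We use induction on the level $j$, for all finite sets $D$ simultaneously. The case $j=0$ follows from Lemma 4.9(i).

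Let $j\ge1$ and $Z=E_j$. Since the operators $T_u$ are linear, $E$ acts linearly on the span of $Y$. Let $W$ be the span of $ZF$, which is finite by Lemma 4.9(ii). The functions of finite degree in $W$ form a $Z$-invariant subspace $W_0$. Let $d$ bound their degrees.

Suppose that $W_0\ne W$. A finite $p$-group acting linearly on a nonzero finite $\mathbb F_p$-space fixes a nonzero vector. Applying this to $W/W_0$, we get $g\in W$ of infinite degree such that
$$zg-g\text{ has degree at most }d\quad\text{for all }z\in Z.\tag{3}$$

Let $N=j|Z|+d+1$. Define a function on $C_N=X_{D_N}$ by
$$G(c)=\Delta(g\circ c).$$
By Lemma 4.3(i), $g$ is recurrent. For each $\omega\in\{0,1\}^N$, the map $c\mapsto c(\omega)$ sends cubes in $C_N$ to cubes in $X$. Hence $c\mapsto g(c(\omega))$ is recurrent, and so is $G$, again by Lemma 4.3(i). We show that the induction hypothesis applies to $G$.

*The group of $G$ is a $p$-group.* For $h\in H_N$, let
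$$G_h(c)=\sum_\omega(-1)^{N-|\omega|}\,(h(\omega)g)(c(\omega)).$$
If $U$ is a remote ultrafilter on $C_N$ realizing $h$, then $T_UG_{h'}=G_{hh'}$ for all $h'\in H_N$. Therefore $Y(G)=\{G_h\mid h\in H_N\}$, and there is a surjective homomorphism
$$\theta:H_N\to E(G),\qquad\theta(h)G_{h'}=G_{hh'}.$$
Since $H_N$ is a subgroup of a finite power of $E$, the group $E(G)$ is a $p$-group.

*The level of $G$ is less than $j$.* Consider an element of $H_j(G)$, realized by a remote ultrafilter on the $j$-cubes in $C_N$. Such a cube is an array $c(b,\omega)$ of points of $X$. It is an $N$-cube for fixed $b$, and a $j$-cube for fixed $\omega$.

Taking the images of the ultrafilter at all entries gives an array $h(b,\omega)$ of elements of $E$, with $h(b,\cdot)\in H_N$ and $h(\cdot,\omega)\in H_j$. The given element of $H_j(G)$ is $b\mapsto\theta(h(b,\cdot))$.

Its image under $\delta$ is $\theta(\zeta)$, where $\zeta=\delta(b\mapsto h(b,\cdot))$ is computed in the group $H_N$. By (1), it suffices to prove $\theta(\zeta)=1$.

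Evaluation at $\omega$ is a homomorphism, so $\zeta(\omega)=\delta(h(\cdot,\omega))\in Z$. For each $(j+1)$-cube $\gamma$ in $\{0,1\}^N$, we have $\zeta\circ\gamma\in H_{j+1}$, and hence $\delta(\zeta\circ\gamma)=1$. As $Z$ is abelian, Lemma 2.5 shows that $\zeta:\{0,1\}^N\to Z$ has degree at most $j$.

Now $G_\zeta(c)-G(c)$ is the alternating sum of the function
$$\omega\mapsto\sum_{z\in Z}[\zeta(\omega)=z]\cdot(zg-g)(c(\omega)).$$
By Lemma 2.6 and (3), this function has degree at most $j|Z|+d<N$. So its alternating sum vanishes, and $\theta(\zeta)$ fixes $G$. As $\zeta$ is central in $H_N$, the map $\theta(\zeta)$ fixes all of $Y(G)$. This proves $E_j(G)=\{1\}$.

By induction, $G$ has degree at most some $d'$. Every $(d'+1+N)$-cube in $X$ can be read as a $(d'+1)$-cube in $C_N$. The alternating sum of $g$ on the former equals that of $G$ on the latter, which is $0$. So $g$ has finite degree, a contradiction. Hence $W_0=W$, and this space contains $F$. □

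**Proof of Theorem 4.1.** "⇒": Taking minors does not increase degree. The $m$-ary disjunction and its negation have alternating sum $\pm1$, so $\Gamma$ does not express OR.

Suppose the functions $b\mapsto a(|b|)$ have degree at most $d$ in all arities, where $a$ has period $q\ne p$. With $S$ denoting the shift of sequences, Lemma 2.5 gives $(S-1)^{d+1}a=0$. For $p^s>d$ we get $(S^{p^s}-1)a=(S-1)^{p^s}a=0$. So $a$ has two coprime periods and is constant.

"⇐": Suppose the degree is unbounded. Call an $m$-ary minor $h$ of $\Gamma$ *full* iff, for each $1\le i\le m$, the function $h(b_1,\dots,b_i,0,\dots,0)$ has nonzero alternating sum modulo $p$.

Full minors exist in every arity. Indeed, Lemma 2.5 gives an $m$-ary minor with $\Delta h\ne0$. One of the two values of its last bit leaves a nonzero alternating sum. After negating that bit if necessary, this value is $0$. We continue with the preceding bit; negations only change the signs of the sums already treated.

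By König's lemma, there is $F:X_{\{0,1\}}\to\{0,1\}$ whose restriction to the first $m$ coordinates is a full minor for every $m$. This function has infinite degree, and all its minors are minors of $\Gamma$.

Since $\Gamma$ does not express OR, $F$ is recurrent. Since $\Gamma$ counts modulo no prime other than $p$, Lemma 4.6 shows that $E(F)$ is a $p$-group. This contradicts Proposition 4.10. □

## 5. VC-dimension of clausal classes

We now obtain the main theorem.

**Theorem 5.1.** *Let $\Gamma$ be any constraint family. The following are equivalent.*

(i) *$\mathrm{VC}(\mathcal L_2(\Gamma,n))$ is polynomially bounded in $n$.*

(ii) *The classes $\mathcal L_2(\Gamma,n)$ are PAC-learnable from polynomially many labeled examples, with arbitrary hypotheses and unlimited computation.*

(iii) *For each $k$, the classes $\mathcal L_k(\Gamma,n)$ are PAC-learnable in polynomial time from positive examples.*

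(iv) *For each $k$, the height of $\mathcal L_k(\Gamma,n)$ is polynomially bounded in $n$.*

(v) *For each $k$, the classes $\mathcal L_k(\Gamma,n)$ are contained in the lattice classes of an efficient sequence of lattice spaces.*

(vi) *There is a prime $p$ such that $\Gamma$ has bounded degree over $\mathbb F_p$.*

*If these conditions fail, there are independent systems of 2-clauses on $D^n$ of size $n^{\Omega(\log n/\log\log n)}$.*

**Proof.** Proposition 3.1 shows that (vi) implies (v). By Proposition 2.2, (v) implies (iii), which implies (ii). The lower bound on sample size in [7] shows that (ii) implies (i). Further, (v) implies (iv), and (iv) implies (i) by Proposition 2.2.

Regarding (i) implies (vi), it suffices to prove the final claim. Suppose (vi) fails. If $\Gamma$ expresses OR, apply Proposition 3.3(i). Otherwise, Theorem 4.1 with $p=2$ shows that $\Gamma$ counts modulo some prime $q$. The same theorem with $p=q$ shows that $\Gamma$ also counts modulo a different prime. Now apply Proposition 3.3(ii). □

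The learner in (v) needs to know only $p$, $k$ and the degree bound. It runs in polynomial time even if $\Gamma$ is undecidable.

Neither negation nor disjunction can be dropped from the theorem.

**Example 5.2.** Let $\Gamma$ consist of the constraints $x_1+\dots+x_m=1$ on $\{0,1\}^m$. Fixing one argument to $1$ shows that $\Gamma$ expresses OR. However, a disjunction of $k$ *unnegated* atoms is an equation of degree at most $k$ over $\mathbb Q$. As in Proposition 3.1, conjunctions of such clauses have polynomial VC-dimension.

**Example 5.3.** Let $\Gamma$ consist of all constraints $x_1+\dots+x_m\equiv0$ modulo $2$ and modulo $3$. Then $\mathcal L_1(\Gamma,n)$ lies in the class of a product of two subspace lattices, in the sense of [18, Section 3]. So it has polynomial height. By Proposition 3.3(ii), $\mathcal L_2(\Gamma,n)$ has superpolynomial VC-dimension.

## 6. Complex examples: forbidden patterns and varieties

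The Strictly Local and Strictly Piecewise languages forbid patterns built from successor and precedence, respectively. In this section we ask which other relations between positions can be used. Words now have arbitrary length, and the parameter $n$ is the size of the alphabet.

**Definition 6.1.** Let $D\supseteq\{0,1\}$. A *signature* is a finite set $\mathcal S$ of languages in $D^+$ which includes the language $\{1\}$.

Let $\Sigma$ be a finite alphabet. For $K\in\mathcal S$ and $\varphi:\Sigma\to D$, the atom $K^\varphi(y,y')$ holds of positions $y,y'$ in a word $w$ iff
$$y\le y'\quad\text{and}\quad\varphi(w_y)\cdots\varphi(w_{y'})\in K.$$
A *$k$-pattern* is a conjunction of at most $k$ atoms and negated atoms, each with its own map $\varphi$. A word *avoids* the pattern iff no assignment of positions to its variables satisfies it. The class $\mathrm{Strict}_k(\mathcal S,\Sigma)$ consists of the languages defined by avoiding a set of $k$-patterns.

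The atoms $\{1\}^\varphi(y,y)$ test whether a letter belongs to a given subset of $\Sigma$. The language $D^2$ gives successor, and $DD^+$ gives precedence. Let $\Gamma_{\mathcal S}$ consist of the characteristic functions of the sets $K\cap D^m$, for $K\in\mathcal S$ and $m\ge1$.

**Theorem 6.2.** *Let $\mathcal S$ be a signature. The following are equivalent.*

(i) *$\mathrm{VC}(\mathrm{Strict}_6(\mathcal S,\Sigma))$ is polynomially bounded in $|\Sigma|$.*

(ii) *For each $k$, the height of $\mathrm{Strict}_k(\mathcal S,\Sigma)$ is polynomially bounded in $|\Sigma|$.*

(iii) *There is a prime $p$ such that $\Gamma_{\mathcal S}$ has bounded degree over $\mathbb F_p$.*

*Suppose these conditions hold and the languages in $\mathcal S$ are decidable in polynomial time. Then, for each $k$, the classes $\mathrm{Strict}_k(\mathcal S,\Sigma)$ are contained in the lattice classes of an efficient sequence of lattice spaces.*

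**Proof.** Regarding (iii) implies (ii): Let $d$ be the degree bound and $n=|\Sigma|$. We may take the variables of all patterns from a fixed set of $2k$ variables. A pattern is then given by one of finitely many *shapes*, in which the maps $\varphi$ are left open, together with a point of $D^{kn}$ specifying these maps.

Let $\mathcal P$ be the space of $\mathbb F_p$-valued functions on such pairs which have degree at most $kd$ for each fixed shape. Its dimension is $O(n^{kd})$. For a word $w$ and an assignment $\bar y$ of positions, let $t_{w,\bar y}(\pi)$ be the truth value of the pattern $\pi$. Then $t_{w,\bar y}\in\mathcal P$. Let $f(w)$ be the span of these functions over all $\bar y$.

A word $w$ avoids $\pi$ iff every function in $f(w)$ vanishes at $\pi$. So each language $L$ in the class has the form $\{w\mid f(w)\subseteq v\}$ for a subspace $v$ of $\mathcal P$. We may take $v$ to be the sum of the $f(w)$ with $w\in L$. The height is therefore at most $\dim\mathcal P+1$.

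By Lemma 2.5, elements of $\mathcal P$ are determined by their values at the points with at most $kd$ nonzero coordinates. There are polynomially many such points, and at most $|w|^{2k}$ assignments $\bar y$. Together with Gaussian elimination, this proves the final claim.

As the classes are closed under intersection, (ii) implies (i) by the argument of Proposition 2.2.

Regarding (i) implies (iii): Suppose (iii) fails. Theorem 5.1 gives an independent system of clauses $\lambda_i\vee\lambda'_i$ and points $x_i\in D^n$, of superpolynomial size. Losing a constant factor, we may assume that all $\lambda_i$ use the same language and sign, and likewise all $\lambda'_i$.

Let $s_i,s'_i\in\{1,\dots,n\}^+$ be the lists of indices in these literals. Let $w_i$ be $s_is'_i$, with four different marks placed on the first and last letters of $s_i$ and of $s'_i$. This is a word over an alphabet of size $16n$.

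Regard $x_j$ as a map from this alphabet to $D$ which ignores the marks. Let $\pi_j$ be the 6-pattern saying that $y_1,\dots,y_4$ carry the four marks, and that under this map both literals are false on the respective marked factors. Then $w_i$ contains $\pi_j$ iff $x_j$ falsifies $\lambda_i\vee\lambda'_i$, that is, iff $i=j$. So the words $w_i$ are shattered. □

We call a signature *feasible* iff it satisfies Theorem 6.2(i)–(iii).

**Example 6.3.** Successor, precedence and all conditions on the distance between two positions have degree $0$. The signature stays feasible if we add the condition that a factor contains an even number of letters from a chosen set. It ceases to be feasible if we also add the corresponding condition modulo $3$.

Adjacency on a tier [19] is given by the language $10^*1$, which expresses OR. So grammars with arbitrarily many tiers have exponential VC-dimension.

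Finally, we turn to varieties. Let $\mathcal V$ assign to each finite alphabet $D$ a class of languages in $D^+$. We call $\mathcal V$ a *variety* iff it is closed under Boolean operations, quotients, and inverse images of morphisms between free semigroups. These are Eilenberg's axioms [12], without the requirement of regularity. We call $\mathcal V$ *feasible* iff every signature consisting of $\{1\}$ and languages from $\mathcal V$ is feasible.

A finite semigroup $S$ is a *local $p$-group* iff $eSe$ is a $p$-group for each idempotent $e$. We use two characterizations from [1, Propositions 2.3 and 3.4]. First, $S$ is a local $p$-group iff it contains no two-element semilattice and all its subgroups are $p$-groups. Second, this holds iff the augmentation ideal of $\mathbb F_pS$, which is spanned by the differences of elements of $S$, is nilpotent.

**Theorem 6.4.** *A variety $\mathcal V$ is feasible iff there is a prime $p$ such that every language in $\mathcal V$ is regular and has a local $p$-group as its syntactic semigroup.*

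**Proof.** "⇐": Let $\eta:D^+\to S$ be the syntactic morphism of $K$. Let $I$ be the augmentation ideal of $\mathbb F_pS$, with $I^d=0$. Expand
$$\eta(u_1\cdots u_m)=\prod_{i=1}^m\Big(\eta(0)+\big(\eta(u_i)-\eta(0)\big)\Big).$$
Terms with $d$ or more factors from $I$ vanish. Each remaining term depends on fewer than $d$ letters. Applying the linear extension of the characteristic function of $\eta(K)$ shows that every $K\cap D^m$ has degree less than $d$.

"⇒": We first prove regularity by a shortening argument in the style of [11]. Let $K\subseteq D^+$ belong to $\mathcal V$. Regard $D'=D\cup D^2$ as an alphabet, and let $K'$ be the inverse image of $K$ under the morphism which spells out each letter. By feasibility, the sets $K'\cap(D')^m$ have a common degree bound $d$ over some prime field.

Suppose $u^{-1}K\ne v^{-1}K$, and let $y\in D^+$ be a shortest word distinguishing these quotients. Suppose $|y|\ge2d+2$, and write $y=y_1\cdots y_{d+1}y'$ with $|y_i|=2$. For $b\in\{0,1\}^{d+1}$, obtain $y(b)$ by shortening $y_i$ to its first letter whenever $b_i=0$.

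The functions $[uy(b)\in K]$ and $[vy(b)\in K]$ are minors of characteristic functions of sets $K'\cap(D')^m$. So they have degree at most $d$. However, their difference is nonzero exactly at $\mathbf 1$, which contradicts Lemma 2.5. Thus the quotients of $K$ are determined by their words of length less than $2d+2$, and $K$ is regular.

By Eilenberg's theorem [12], $\mathcal V$ consists of the languages recognized by a class $\mathbf V$ of finite semigroups closed under subsemigroups, quotients and finite products. If $\mathbf V$ contained the two-element semilattice, then $\mathcal V$ would contain $0^+\subseteq\{0,1\}^+$, which expresses OR. If $\mathbf V$ contained cyclic groups of two different prime orders, some signature from $\mathcal V$ would count modulo both. By Theorems 4.1 and 6.2, either case contradicts feasibility. Hence all members of $\mathbf V$ are local $p$-groups for one prime $p$. □

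For star-free varieties, all the groups involved are trivial. Membership in the resulting languages depends only on a prefix and a suffix of bounded length [12]. So the atoms of a feasible star-free variety see only the order of two positions and bounded neighborhoods of them. This is the information which successor and precedence already provide.

## 7. Conclusions and outlook

For clausal lattice classes, polynomial sample size, polynomial height and polynomial learning time are equivalent. Whenever they hold, a lattice of subspaces over one prime field is a suitable hypothesis space. The same algebraic condition determines which string representations and which varieties support feasible grammars of forbidden patterns.

Several questions remain. Our proof uses compactness and gives no explicit bound on the degree in terms of the exponent of the VC-dimension. The efficient lattice we construct may be larger than the given one, and we make no claim about computing suprema in the given lattice itself.

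Examples 5.2 and 5.3 show that a classification without negation, or without disjunction, must include further cases. Finally, it is natural to ask whether every family which does not express OR is computed by programs over one finite nilpotent group. This would extend Theorem 4.1 to several primes at once.

## References

[1] J. Almeida, S. Margolis, B. Steinberg, M. Volkov, Representation theory of finite semigroups, semigroup radicals and formal language theory, Transactions of the American Mathematical Society 361 (2009) 1429–1461.

[2] D.A.M. Barrington, R. Beigel, S. Rudich, Representing Boolean functions as polynomials modulo composite numbers, Computational Complexity 4 (1994) 367–382.

[3] D.A.M. Barrington, H. Straubing, D. Thérien, Non-uniform automata over groups, Information and Computation 89 (1990) 109–132.

[4] V. Bergelson, A. Leibman, $\mathrm{IP}^*_r$-recurrence and nilsystems, Advances in Mathematics 339 (2018) 642–656.

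[5] J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard, Varieties with few subalgebras of powers, Transactions of the American Mathematical Society 362 (2010) 1445–1473.

[6] C. Bessiere, C. Carbonnel, G. Katsirelos, Chain length and CSPs learnable with few queries, in: Proc. of AAAI, 2020.

[7] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, Journal of the ACM 36 (1989) 929–965.

[8] J. Brakensiek, V. Guruswami, B.M.P. Jansen, V. Lagerkvist, M. Wahlström, The richness of CSP non-redundancy, arXiv:2507.07942.

[9] H. Chen, B.M.P. Jansen, A. Pieterse, Best-case and worst-case sparsifiability of Boolean CSPs, Algorithmica 82 (2020) 2200–2242.

[10] A. Clark, C. Costa Florêncio, C. Watkins, Languages as hyperplanes: grammatical inference with string kernels, Machine Learning 82 (2011) 351–373.

[11] A. Ehrenfeucht, R. Parikh, G. Rozenberg, Pumping lemmas for regular sets, SIAM Journal on Computing 10 (1981) 536–541.

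[12] S. Eilenberg, Automata, Languages and Machines, Vol. B, Academic Press, 1976.

[13] R. Ellis, Distal transformation groups, Pacific Journal of Mathematics 8 (1958) 401–405.

[14] E.M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[15] R. Graham, B. Rothschild, J. Spencer, Ramsey Theory, second ed., Wiley, 1990.

[16] V. Grolmusz, Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs, Combinatorica 20 (2000) 71–86.

[17] S. Hanneke, A. Mehrotra, G. Velegkas, M. Zampetakis, What is learnable in Valiant's theory of the learnable?, arXiv:2605.13840.

[18] J. Heinz, A. Kasprzik, T. Kötzing, Learning in the limit with lattice-structured hypothesis spaces, Theoretical Computer Science 457 (2012) 111–127.

[19] J. Heinz, C. Rawal, H. Tanner, Tier-based strictly local constraints for phonology, in: Proc. of the Meeting of the Association for Computational Linguistics, 2011, pp. 58–64.

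[20] D. Helmbold, R. Sloan, M. Warmuth, Learning nested differences of intersection-closed concept classes, Machine Learning 5 (1990) 165–196.

[21] B. Host, B. Kra, A. Maass, Nilsequences and a structure theorem for topological dynamical systems, Advances in Mathematics 224 (2010) 103–129.

[22] P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard, Tractability and learnability arising from algebras with few subpowers, SIAM Journal on Computing 39 (2010) 3023–3037.

[23] V. Lagerkvist, M. Wahlström, Sparsification of SAT and CSP problems via tractable extensions, ACM Transactions on Computation Theory 12 (2020).

[24] B.K. Natarajan, On learning Boolean functions, in: Proc. of the Symposium on Theory of Computing, 1987, pp. 296–304.

[25] P. Péladeau, D. Thérien, Sur les langages reconnus par des groupes nilpotents, Comptes Rendus de l'Académie des Sciences, Série I 306 (1988) 93–95.

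[26] M. Szegedy, Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC, Journal of Computer and System Sciences 47 (1993) 405–423.

[27] B. ten Cate, Fitting and learning basis-restricted propositional formulas, arXiv:2609.08961.

[28] L. Valiant, A theory of the learnable, Communications of the ACM 27 (1984) 1134–1142.
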